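# Error Decay and Failure of Learning in Unbalanced Binary Relay Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary hypothesis testing in a binary relay tree of arbitrary shape. The $N$ leaves are identical, conditionally independent sensors, and every other node fuses two bits by the unit-threshold likelihood-ratio test. On balanced trees, the logarithm of the inverse error probability is known to grow like $\sqrt N$. We find two very different regimes on unbalanced trees. For sensors in an explicit region of reliable sensors, this logarithm has order $2^{s/2}$ on every tree, where $s$ is the Horton–Strahler number. For sufficiently crummy sensors, with any limiting bias outside an explicit countable set, learning can fail altogether: there are arbitrarily tall trees, with leaf depths differing by at most a constant, on which the error probability stays close to $1/2$. For all sensors the logarithm is $O(\varphi^s)$, where $\varphi$ is the golden ratio. On a uniformly random tree it is therefore, in probability, of order $N^{1/4}$ in the first regime and $O(N^{0.348})$ for all sensors, whereas optimal one-bit rules achieve $N^{1/2-o(1)}$.

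## I. Introduction

In decentralized detection [1], sensors compress their observations into short messages, and a fusion center decides between two hypotheses. How much is lost depends on the network that carries the messages.

With conditionally independent sensors, the error probability decays exponentially in the parallel architecture [2] and in trees of bounded height [3]. In a tandem with one-bit messages the decay is at best subexponential [4], and the error stays away from zero when likelihood ratios are bounded [5]. The related failure of Bayesian agents, who come to copy their predecessors, is known as herding [6], [7].

Gubner, Chong, and Scharf [8] proved that likelihood-ratio fusion drives the error to zero on balanced binary relay trees. Zhang, Pezeshki, Moran, Howard, and Chong [9] showed that the decay exponent has order $\sqrt N$. Other work treats larger fan-in and alphabets [10], [11], failures [12], and the near-optimality of likelihood-ratio fusion [13]. All of these papers assume a balanced tree, so that siblings send equally reliable messages. The conclusion of [9] asks what happens without this assumption.

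We show that the answer depends on the sensors in a way that balanced trees do not reveal.

- For an explicit region of reliable sensors, we find the decay exponent of every tree up to constant factors. It is governed by the Horton–Strahler number rather than by $N$ (Theorem 1).
- For sufficiently crummy sensors, apart from countably many limiting biases, a bounded amount of imbalance can prevent learning (Theorem 2). This includes all sufficiently crummy symmetric sensors.
- For all sensors, the exponent is at most a constant times $\varphi^s$ (Theorem 3).

We also characterize the trees on which optimal one-bit rules learn, and show that likelihood-ratio fusion loses a power of $N$ in the exponent on a typical tree.

Section II describes the model, and Section III analyzes one fusion step. Section IV proves the error bounds. Section V compares them with optimal rules and treats random trees. Section VI concludes.

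## II. Problem Formulation

A *tree* is finite and rooted, and each non-leaf node has exactly two children. A *subtree* consists of a node and all its descendants. The hypotheses $H_0,H_1$ are equally likely. The leaves send conditionally independent bits with Type I error probability $\alpha_0>0$ and Type II error probability $\beta_0>0$, where $\alpha_0+\beta_0<1$. Every other node sends the more likely hypothesis given its children's bits. As in [9], ties go to $H_1$ unless stated otherwise.

The *state* of a node is its error pair $x=(\alpha,\beta)$. We write
$$L=\alpha+\beta,\qquad \eta=1-L,\qquad A=\ln\frac{1-\beta}{\alpha},\qquad B=\ln\frac{1-\alpha}{\beta}.$$
We call $L$ the *total error*; it is twice the error probability. The messages 1 and 0 have log-likelihood ratios $A$ and $-B$. We have $A>B$ exactly when $\alpha<\beta$, and
$$\eta\,e^{-\min(A,B)}\le L\le 2e^{-\min(A,B)}.\tag{1}$$
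*Reflection* exchanges $\alpha$ with $\beta$, and hence $A$ with $B$. A state with $\alpha=\beta$ is *diagonal*. The subscript 0 refers to the sensors, which are *crummy* if $\eta_0$ is small. The total error at the root of $T$ is $L(T)$.

The Horton–Strahler number $s$ [14] of a leaf is 0. If the children of a node have numbers $s_1,s_2$, its number is $\max(s_1,s_2)$ when $s_1\ne s_2$, and $s_1+1$ otherwise. The number $s(T)$ of the root lies between the smallest leaf depth and $\log_2N$.

We ask three questions:

- Which feature of the tree controls the error?
- Does the error vanish on nearly balanced trees?
- How much better can other one-bit rules do?

## III. Evolution of Error Probabilities

**Proposition 1.** A node whose children have states $x,y$ applies AND if $A_x<B_y$ and $A_y<B_x$, and OR if $A_x\ge B_y$ and $A_y\ge B_x$. It copies $x$ if $A_x\ge B_y$ and $B_x>A_y$, and copies $y$ in the remaining case. Its total error is at most $\min(L_x,L_y)$. The state $\mathrm{AND}(x,y)$ satisfies
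$$A=A_x+A_y,\qquad e^{-B}=\frac{(1-\alpha_y)e^{-B_y}+\alpha_y(1-\alpha_x)e^{A_y-B_x}}{(1-\alpha_y)+\alpha_y(1-\alpha_x)},\tag{2}$$
$$e^{-\max(B_x,B_y)}\le e^{-B}\le e^{-B_x}+e^{-B_y}.\tag{3}$$
The formulas for OR follow by reflection.

*Proof.* Equal bits are passed on. The inputs $(1,0)$ and $(0,1)$ have log-likelihood ratios $A_x-B_y$ and $A_y-B_x$, which gives the four cases. The test minimizes $L$, so it is no worse than copying. For (2), split the output 0 according to the bit of $y$. The first inequality in (3) follows from (2), and the second from the union bound. ∎

We call AND and OR *gates*. Two equal states give the map studied in [8], [9]:
$$f(\alpha,\beta)=\begin{cases}(2\alpha-\alpha^2,\ \beta^2),&\alpha\le\beta,\\ (\alpha^2,\ 2\beta-\beta^2),&\alpha>\beta.\end{cases}$$

Write $x\preceq y$ if $A_x\ge A_y$ and $B_x\le B_y$. This implies $\alpha_x\le\alpha_y$, because $\alpha=(e^B-1)/(e^{A+B}-1)$.

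**Proposition 2.** If $x\preceq y$ and $G$ is either gate, then
$$G(x,x)\preceq G(x,y)\preceq G(y,y).$$
If both states have $\alpha>\beta$, they are fused by AND without ties. If both have $\alpha<\beta$, they are fused by OR without ties.

*Proof.* By reflection it suffices to treat AND. The ordering of the values of $A$ is immediate. For $v\in\{x,y\}$, formula (2) expresses $e^{-B}$ for $\mathrm{AND}(x,v)$ as a weighted mean of $e^{-B_v}$ and the larger number $e^{A_v-B_x}$. Replacing the first argument by $y$ increases neither the second number nor its weight, so $B$ does not decrease. Finally, if $A_x<B_x$, then $A_y\le A_x<B_x\le B_y$, and Proposition 1 gives AND. ∎

For states on opposite sides of the diagonal, we use the coordinates
$$\langle e,\ell\rangle_0=(e,\ell-e),\qquad \langle e,\ell\rangle_1=(\ell-e,e),$$
with subscripts read modulo 2.

**Proposition 3.** Let $x=\langle e,\ell\rangle_i$ and $y=\langle e',\ell'\rangle_{i+1}$, and suppose that
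$$\Delta:=e(1-\ell')-e'(1-\ell)>0.$$
If $\ell-\Delta>\ell'$, the parent copies $y$. If $\ell-\Delta<\ell'$, its state is $\langle e(\ell'-e'),\ \ell-\Delta\rangle_i$. Neither case has a tie.

*Proof.* Take $i=1$; the other case is its reflection. Direct calculation gives
$$\mathrm{OR}(x,y)=\langle e(\ell'-e'),\ \ell-\Delta\rangle_1.$$
The four rules have total errors $\ell$, $\ell'$, $\ell-\Delta$, and $\ell'+\Delta$. In each stated case the minimum is unique. ∎

## IV. Error Probability Bounds

### A. Case I: Reliable sensors

For an integer $j\ge1$, let $\mathcal W_j$ consist of the states with
$$jB+\ln(4j)\le A\le(j+1)B-\ln4,$$
together with their reflections. Put $\mathcal W=\bigcup_j\mathcal W_j$.

If the ratio of the larger to the smaller of $A,B$ is a fixed non-integer, the state lies in $\mathcal W$ once $A$ and $B$ are large. Thus $\mathcal W$ has asymptotic density one in the $(A,B)$ quadrant. For example, $(\alpha,\beta)=(0.005,0.03)$ lies in $\mathcal W_1$.

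**Theorem 1.** If $(\alpha_0,\beta_0)\in\mathcal W$, there are constants $c,C>0$, depending only on the sensors, such that every tree satisfies
$$c\,2^{s(T)/2}\le\ln L(T)^{-1}\le C\,2^{s(T)/2}.$$
If $(\alpha_0,\beta_0)\in\mathcal W_1$, the root state is exactly $f^{s(T)}(\alpha_0,\beta_0)$.

*Proof.* No ties will occur, so by reflection we may assume $A_0>B_0$. Let the sensors lie in $\mathcal W_j$. Define intervals $I_k=[l_k,r_k]$ by
$$r_0=jB_0,\qquad r_1=A_0,\qquad r_{k+2}=2r_k\quad(k\ge0),$$
$$l_0=B_0,\qquad l_1=A_0-\ln(2j),\qquad l_2=(j+1)B_0-\ln2,$$
and $l_{k+2}=2l_k-\ln2$ for $k\ge1$.

The gaps $g_k=l_{k+1}-r_k$ satisfy $g_0,g_1\ge\ln2$ and $g_{k+2}=2g_k-\ln2$. Hence the intervals are disjoint and increasing. Both endpoints of $I_k$ have order $2^{k/2}$.

A state has *class* $k\ge1$ if the smaller of $A,B$ lies in $I_k$, the larger lies in $[l_{k+1}+\ln2,r_{k+1}]$, and $A$ is the one in an interval of odd index. It has class 0 if it is the OR of at most $j$ sensors.

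By (2) and (3), the OR of $i$ sensors has $B=iB_0$ and $A_0-\ln i\le A\le A_0$. So class 0 has $B\in I_0$ and $A\in I_1$, and the OR of $i$ sensors has class 1 when $j<i\le2j$. There are three ways to combine classes.

1. *The class of $x$ exceeds the class $k$ of $y$.* The intervals containing $A_x,B_x$ have indices at least $k+1$, and those containing $A_y,B_y$ have indices at most $k+1$. By parity, $A_x>B_y$ and $B_x>A_y$. The parent copies $x$.
2. *Both have class $k\ge1$.* The parent uses the gate that adds the smaller coordinates. Their sum lies in $[l_{k+2}+\ln2,r_{k+2}]$. By (3), the other coordinate lies in $I_{k+1}$. The parent has class $k+1$.
3. *Both have class 0.* The parent uses OR and has class 0 or 1.

Thus classes obey the Horton–Strahler recursion, except that two zeros may give zero. A node of class 0 has at most $j$ leaves below it, so its Horton–Strahler number is at most $\lfloor\log_2j\rfloor$. The recursion is monotone and commutes with adding a constant. By induction, the class of the root lies between $s(T)-\lfloor\log_2j\rfloor$ and $s(T)$. The bounds now follow from (1) and $L(T)\le L_0<1$.

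When $j=1$, the class equals $s$. Induction shows that every node of class $k$ has state $f^k(\alpha_0,\beta_0)$. ∎

For these sensors, the $\sqrt N$ law therefore holds on all trees whose leaf depths differ by a bounded amount. We next show that for other sensors the error on such trees need not even tend to zero.

### B. Case II: Crummy sensors

We first find a finite collection of states that, suitably arranged on the leaves of a balanced tree, stalls fusion at every height. We then produce such a collection from identical sensors using subtrees of bounded height.

The stalling construction maintains two families of states on opposite sides of the diagonal. At each level one family is copied. The other passes through gates, with partners chosen to correct its approximation errors. This use of a finite set of choices to restore a covering resembles the blenders of Bonatti and Díaz [15].

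**Proposition 4.** Let $0<\lambda<1$. Let $I_0,I_1\subset(0,\infty)$ be compact intervals of positive length with $\min I_0>\max I_1$ and $\min I_1>\lambda\max I_0$. There are $W,\delta>0$ such that the following holds for all sufficiently small $t>0$.

Suppose that for $i=0,1$ and every $(e^\circ,\ell^\circ)\in tI_i\times[\lambda,\lambda+Wt]$, a set $S_0$ contains a state $\langle e,\ell\rangle_i$ with
$$|e-e^\circ|\le\delta t,\qquad|\ell-\ell^\circ|\le\delta t.$$
Then, for every $n$, states from $S_0$ can be placed at the leaves of the balanced tree of height $n$ so that the root has total error greater than $\lambda$.

*Proof.* Put $t_n=t\lambda^{n/2}$, $E_0=tI_0$, $E_1=tI_1$, and $E_{n+2}=\lambda E_n$. The interval $E_n/t_n$ depends only on the parity of $n$. Hence there are $g,G>0$, independent of $t$ and $n$, with
$$\max E_n\le Gt_n,\qquad \min E_n-\max E_{n+1}\ge gt_n,\qquad |E_{n+1}|\ge2gt_n.$$
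Set $W=(G+4)/(1-\sqrt\lambda)$ and $w_n=Wt_n$, so that $w_n-w_{n+1}=(G+4)t_n$. Choose $\mu\in(0,1)$ so small that $\tau=\lambda\mu/4$ satisfies
$$4\tau+\mu/(1-\lambda)<g.$$
Put $\tau_n=\tau(2-\lambda^{n/2})$ and $\delta=\tau\sqrt\lambda$.

An *$n$-approximation* of $(e^\circ,\ell^\circ)$ is a state $\langle e,\ell\rangle_n$ with
$$|e-e^\circ|\le\tau_nt_n,\qquad|\ell-\ell^\circ|\le\mu t_n.$$
Let $S_{n+1}$ be the set of states obtained by fusing two members of $S_n$. We claim that, for $k=n$ and $k=n+1$, the set $S_n$ contains a $k$-approximation of every point of $E_k\times[\lambda,\lambda+w_n]$. The hypothesis gives this for $n=0$.

Assume the claim for $n$. Let $x=\langle e,\ell\rangle_n$ and $y=\langle e',\ell'\rangle_{n+1}$ be approximations of the two kinds. Since $e,e',\ell-\lambda,\ell'-\lambda$ are all $O(t_n)$,
$$\Delta=(1-\lambda)(e-e')+O(t_n^2),\qquad e(\ell'-e')=\lambda e+O(t_n^2).\tag{4}$$
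The implied constants do not depend on $t$ or $n$. Also $e-e'\ge(g-4\tau)t_n$. For small $t$ we therefore have $0<\Delta\le(G+1)t_n$.

*Retaining the $(n+1)$-approximations.* Let $y$ approximate a point with $\ell^\circ\le\lambda+w_{n+1}$. Choose $x$ to approximate a point with second coordinate $\lambda+w_n$. Then
$$\ell-\Delta-\ell'\ge(3-2\mu)t_n>0.$$
By Proposition 3 the parent copies $y$, so $y\in S_{n+1}$.

*Producing the $(n+2)$-approximations.* Fix a target $(e^\circ,\ell^\circ)\in E_{n+2}\times[\lambda,\lambda+w_{n+1}]$, and let $m$ be the midpoint of $E_{n+1}$. Choose $x$ to approximate
$$\bigl(e^\circ/\lambda,\ \ell^\circ+(1-\lambda)(e^\circ/\lambda-m)\bigr)\in E_n\times[\lambda,\lambda+w_n].$$
Having chosen $x$, define $m'$ by
$$\ell-(1-\lambda)(e-m')=\ell^\circ.$$
Then $|m'-m|\le(2\tau+\mu/(1-\lambda))t_n\le gt_n$, so $m'\in E_{n+1}$. Choose $y$ to approximate $(m',\lambda+w_n)$. By (4), for small $t$,
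$$|\ell-\Delta-\ell^\circ|\le2\tau t_n+O(t_n^2)\le\mu t_{n+2},$$
$$|e(\ell'-e')-e^\circ|\le\tau_nt_{n+2}+O(t_n^2)\le\tau_{n+2}t_{n+2}.$$
The last inequality is uniform in $n$ because $\tau_{n+2}-\tau_n=\tau(1-\lambda)t_n/t$.

Since $\ell^\circ\le\lambda+w_{n+1}$, the first estimate also gives $\ell-\Delta<\ell'$. By Proposition 3, the parent is an $(n+2)$-approximation of the target.

This proves the claim. In particular, $S_n$ contains a state with total error at least $\lambda+w_n-\mu t_n>\lambda$. ∎

To produce $S_0$, let $\xi=(\sqrt5-1)/2$, the fixed point of $u\mapsto1-u^2$ in $(0,1)$. Call a bias $p\in(0,1)$ *regular* if
$$\max(p,1-p)\notin\{\xi,\ \xi^{1/2},\ \xi^{1/4},\ldots\}.$$
In particular, $p=1/2$ is regular.

Consider a sequence of sensor states converging to $(p,1-p)$, with $p$ regular. Let $R_\nu$ be the set of root states of all trees with the $\nu$th sensors. Let $\Gamma$ be the set of states whose distance from $R_\nu$ tends to zero. Three properties follow by continuity:

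- $\Gamma$ is relatively closed.
- It is closed under fusions that have no tie.
- The distance to $R_\nu$ tends to zero uniformly on compact subsets of $\Gamma$.

**Proposition 5.** Fix $0<\eta_*\le0.01$, and let $J=[\xi-0.005,\xi+0.005]$. After passing to a subsequence, $\Gamma$ or its reflection contains an arc
$$\{(u,1-\chi(u)):u\in J\},$$
where $\chi$ is continuous and strictly increasing, and $0<\chi(u)-u\le\eta_*$.

*Proof.* We construct a chain of three states and then refine it repeatedly.

*Step 1: Approaching the diagonal.* On the line $\eta=0$, the map $f$ acts on $u=\max(\alpha,\beta)$ by the continuous map $u\mapsto\max(u^2,1-u^2)$. Values above $3/4$ are squared until they are at most $3/4$. The interval $[1/\sqrt2,3/4]$ maps into $[1/2,9/16]$. On $(9/16,1/\sqrt2)$, distances from $\xi$ expand by at least $9/8$, and an orbit can leave only into $[1/2,9/16]$.

Regularity excludes precisely the orbits that hit $\xi$. So a balanced tree of fixed height produces a state $x$ with $\eta_x\to0$ and, for large $\nu$, $\min(\alpha_x,\beta_x)\ge0.43$.

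Pass to a subsequence on which $\alpha_x\le\beta_x$ always holds or always fails. In the second case we use the reflected construction, which has no ties. We may therefore assume that $a:=\alpha_x\in[0.43,0.5]$ and $A_x\ge B_x$.

*Step 2: A chain of three states.* Let $y=\mathrm{OR}(x,x)$. As $\eta_x\to0$,
$$A_x\sim\frac{\eta_x}{a},\qquad B_x\sim\frac{\eta_x}{1-a},\qquad A_y\sim\frac{2(1-a)\eta_x}{a(2-a)},\qquad B_y=2B_x.$$
Since $(1-a)^2\le0.57^2<1/3$ and $a\ge0.43>1/3$, we eventually have $A_y<B_x$ and $A_x<B_y$. Thus $z=\mathrm{AND}(y,x)$ belongs to $R_\nu$.

By (2), $A_z>A_x$, and $B_z$ lies between $B_x$ and $2B_x-A_x\le B_x$. Hence $z\preceq x$. Propositions 1 and 2 show that
$$\mathrm{OR}(z,z)\preceq\mathrm{OR}(z,x)\preceq\mathrm{OR}(x,x)$$
is a chain in $R_\nu$.

Because $\alpha_z=a^2(2-a)\le3/8$, the first state has $\alpha\le39/64<\min J$. The last has $\alpha\ge0.675>\max J$. Consecutive values of $\alpha$ differ by at most
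$$(1-\alpha_z)\,a(1-a)^2\le0.71\cdot0.14<0.1.$$

*Step 3: Refinement.* Call this chain stage 0. The *position* of a state is $\alpha$ at even stages and $1-\alpha$ at odd stages. Suppose that the positions in a chain span $J$ with gaps at most $0.1$. Discard end states that are not needed to span $J$. The remaining positions lie in $[0.513,0.724]$.

As long as all states have $\eta\le0.01$, they have $\alpha>\beta$ at even stages and $\alpha<\beta$ at odd stages. Fuse each state with itself and with its successor. By Proposition 2, the results form another chain in $R_\nu$.

Positions $u_i$ give new positions $1-u_i^2$ and $1-u_iu_{i+1}$. These again span $J$, and the largest gap is multiplied by at most $0.724$. Discard superfluous ends and repeat.

For either gate, the new $\eta$ is a linear combination of the two old values with coefficients in $[0.503,1]$. So the smallest $\eta$ grows geometrically, while the largest at most doubles. Stop at the first even stage where the largest exceeds $\eta_*/4$. All values are then at most $\eta_*$. The number of stages tends to infinity with $\nu$, so the gaps tend to zero.

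In the final chain, every $B$ exceeds every $A$, and both $A$ and $B$ are comparable to $\eta$. Thus all states have $\eta\ge c\eta_*$ for an absolute constant $c>0$. Moreover, $x\preceq y$ implies
$$e^{-B_x}(\alpha_y-\alpha_x)\le\beta_x-\beta_y\le e^{A_x}(\alpha_y-\alpha_x).$$
The linearly interpolated chains are therefore uniformly bi-Lipschitz graphs. The Arzelà–Ascoli theorem gives the arc. ∎

**Proposition 6.** There is an absolute constant $K$ such that, for sufficiently small $\eta_*$, the set $\Gamma$ of Proposition 5 contains a neighborhood of a diagonal state with total error at least $1-K\eta_*$.

The proof is in Appendix A. We can now state the main result.

**Theorem 2.** Let $p$ be regular and let $\varepsilon>0$. There is $\rho>0$ with the following property. For every sensor state with $|\alpha_0-p|<\rho$ and $0<\eta_0<\rho$, there is a finite $D$ such that, for every $n$, some tree $T_n$ has all its leaves at depths between $n$ and $n+D$ and satisfies
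$$L(T_n)>1-\varepsilon.$$

*Proof.* Otherwise there is a sequence of sensor states converging to $(p,1-p)$ for which the conclusion fails. By Propositions 5 and 6, along a subsequence $\Gamma$ contains a neighborhood of a diagonal state with total error $\lambda\in(1-\varepsilon,1)$.

Choose $0<e_1<e_2<\lambda/2$ and $w>0$ such that $\Gamma$ contains $\langle e,\ell\rangle_i$ for both values of $i$, all $e\in[e_1,e_2]$, and all $\ell\in[\lambda,\lambda+w]$.

Put $\Phi_\ell(e)=e(\ell-e)$. Apply Proposition 3 with $\ell'=\ell$, and let $e'$ increase to $e$. Since $\Gamma$ is closed, it contains $\langle\Phi_\ell(e),\ell\rangle_i$ for $i=0,1$ and $e\in[e_1,e_2]$. By induction,
$$\langle e,\ell\rangle_i\in\Gamma\quad\text{whenever }\ \Phi_\ell^k(e_1)\le e\le\Phi_\ell^k(e_2).\tag{5}$$

Because $\Phi_\ell^k(e)\le\ell^ke$, the functions
$$\ell^{-k}\Phi_\ell^k(e)=e\prod_{j<k}\bigl(1-\Phi_\ell^j(e)/\ell\bigr)$$
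converge uniformly to a continuous positive function $\Psi(e,\ell)$. Their derivatives in $e$ are $\prod_{j<k}(1-2\Phi_\ell^j(e)/\ell)$, which are bounded away from zero. Hence $\Psi(e_1,\lambda)<\Psi(e_2,\lambda)$.

Choose intervals $I_0,I_1$ strictly between these two numbers and close enough together to satisfy the hypotheses of Proposition 4. Let $W,\delta$ be the resulting constants, and set $t=\lambda^k$. Uniformly for $\ell\in[\lambda,\lambda+Wt]$, we have $(\ell/\lambda)^k\to1$. So for a sufficiently large fixed $k$, (5) gives
$$\{\langle e,\ell\rangle_i:e\in tI_i,\ \lambda\le\ell\le\lambda+Wt\}\subset\Gamma,\qquad i=0,1.$$

These sets are compact. For large $\nu$, a finite subset $S_0$ of $R_\nu$ therefore satisfies Proposition 4. Choose a tree realizing each member of $S_0$, and let $D$ be the largest of their heights. Attach these trees to the leaves of the balanced tree of height $n$ as prescribed by Proposition 4. The root has total error greater than $\lambda$ for every $n$, a contradiction. ∎

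The trees in Theorem 2 have between $2^n$ and $2^{n+D}$ leaves. Keeping just one sensor in each attached subtree restores the balanced tree, and with it $\ln L^{-1}=\Theta(\sqrt N)$ [9]. It is thus the additional sensors that prevent learning.

### C. A bound for all sensors

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** For any sensors there is $C$ such that every tree, with any deterministic tie-breaking at its nodes, satisfies
$$\ln L(T)^{-1}\le C\varphi^{s(T)}.$$
The base cannot be reduced in this generality. If $\alpha_0=\beta_0$, there are trees with $s(T_n)=n$ and choices of tie-breaking for which $\ln L(T_n)^{-1}=\Theta(\varphi^n)$.

*Proof.* Put $c=\ln\eta_0^{-1}$. If a node uses AND on $x,y$, then $A_x\le B_y$, so $A\le A_y+B_y$. Also $\beta\ge\beta_y\ge\eta_0e^{-B_y}$, so $B\le B_y+c$. The reflected bounds hold for OR.

Let $M_s$ and $\Sigma_s$ be the suprema of $\max(A,B)$ and $A+B$ over trees with Horton–Strahler number at most $s$. Every root state is a sensor state or was produced by a gate. One child of that gate has number at most $s-1$. Hence
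$$M_s\le\Sigma_{s-1}+c,\qquad \Sigma_s\le\Sigma_{s-1}+M_{s-1}+c.$$
This gives $M_s=O(\varphi^s)$, and (1) proves the bound.

For sharpness, let $T_0$ be a leaf and $T_{n+1}=((T_n,T_n),T_n)$, so that $s(T_n)=n$. Suppose that $T_n$ realizes $x=(\alpha,\beta)$ with $\alpha\le\beta$. Since the sensors are symmetric, reflected tie-breaking realizes $(\beta,\alpha)$ on the same tree.

Fuse this reflected state with $\mathrm{OR}(x,x)$. Proposition 1 gives AND, with
$$\alpha'=\alpha(2-\alpha)\beta,\qquad \beta'=\alpha+(1-\alpha)\beta^2.$$
We have $\beta'-\alpha'\ge\alpha(1-\beta)>0$, so the construction can be repeated. Also $L'\le L-(\beta-\alpha)\eta_0$, by comparison with $\mathrm{OR}(x,x)$. These inequalities force first $\beta-\alpha\to0$ and then $\alpha,\beta\to0$.

Finally, $a=-\ln(4\alpha)$ and $b=-\ln(2\beta)$ satisfy $a'\ge a+b$ and $b'\ge\min(a,2b)$. Once positive, $\min(a/\varphi,b)$ grows by a factor of at least $\varphi$ per step. ∎

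## V. Asymptotic Rates

### A. Optimal one-bit rules

Let $L^*(T)$ be the least total error over all one-bit rules, which may differ between nodes. Let $h(T)$ be the largest $h$ such that $T$ has $h$ disjoint subtrees with at least $h$ leaves each.

The $\sqrt N$ bound below uses the product argument of [10], which parallels the length–width inequality of Moore and Shannon [16]. The construction is the tribes function [17].

**Theorem 4.** For fixed sensors,
$$\ln L^*(T)^{-1}\le C\min\{\sqrt N,\ h(T)^2\}.$$
Moreover, $L^*(T_n)\to0$ if and only if $h(T_n)\to\infty$.

*Proof.* The error is affine in each node's rule, so some likelihood-ratio test or its complement is optimal at that node (cf. [10, Lemma 3.4]). Working upward, absorb complements into the parents and eliminate constant messages. We may then assume that every relevant node uses AND, OR, or copying.

Put $a=\ln\alpha^{-1}$ and $b=\ln\beta^{-1}$. An AND gate has $a=a_x+a_y$ and $b\le\min(b_x,b_y)$, and OR is symmetric. Thus both $ab$ and $\min(a,b)$ are subadditive. Subadditivity of $ab$ gives the $\sqrt N$ bound.

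Write $h=h(T)$, and call a node *large* if it has more than $h$ leaves below it. There are at most $h$ minimal large nodes. A node that is not large has $a,b\le Ch$, and a gate with such a child has $\min(a,b)\le Ch$. By induction, a large node has $\min(a,b)$ at most $Ch$ times the number of minimal large nodes in its subtree. This gives the $h^2$ bound and the necessity of $h\to\infty$.

Conversely, put $p=\alpha_0$ and $q=1-\beta_0$, and let
$$k=\left\lceil\frac{2\ln h}{\ln(1/(pq))}\right\rceil.$$
For large $h$, take the AND of $k$ leaves in each of $h$ disjoint subtrees, and then the OR of the results. The errors are at most $hp^k$ and $e^{-hq^k}$. Both tend to zero because $p<q$. ∎

### B. Random trees

**Theorem 5.** Fix the sensors, and choose $T$ uniformly among plane binary trees with $N$ leaves.

1. For sensors in $\mathcal W$, the ratio $N^{-1/4}\ln L(T)^{-1}$ is bounded away from $0$ and $\infty$ in probability.
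2. For all sensors, $\ln L(T)^{-1}=O(N^{\log_4\varphi})$ in probability, where $\log_4\varphi<0.348$.
3. For all sensors, with probability tending to one,
$$\frac{\sqrt N}{\ln N}\le\ln L^*(T)^{-1}\le C\sqrt N.$$

*Proof.* Devroye and Kruszewski [18] proved that
$$\Pr\{|s(T)-\log_4N|\ge x\}=O(4^{-x}),$$
uniformly in $N$. Parts 1 and 2 follow from Theorems 1 and 3. The upper bound in part 3 follows from Theorem 4, and the lower bound is proved in Appendix B. ∎

## VI. Conclusion

Likelihood-ratio fusion has the same decay order for all informative sensors on balanced binary trees, but not on unbalanced ones. For sensors in $\mathcal W$, every tree performs like a balanced tree whose height is its Horton–Strahler number. For sufficiently crummy sensors of regular bias, bounded imbalance can stop learning.

We have not classified the sensors outside these two regimes. The constants $\rho$ and $D$ in Theorem 2 come from compactness arguments and are not explicit. Its trees are also specially arranged, and the exponent for crummy sensors on uniformly random trees remains open beyond the bound in Theorem 5.

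## Appendix A: Proof of Proposition 6

No ties occur in this proof, so we may assume that $\Gamma$ itself contains the arc.

The iterates of $1/2$ under $u\mapsto\sqrt{1-u}$ exceed $1/2$ and converge to $\xi$. Fix $k\ge3$ such that the $k$th iterate $u^\circ$ lies in the interior of $J$, and put $K=2^k$.

Consider the balanced tree of height $k$ whose levels use AND, OR, AND, and so on, starting from the bottom. Let $G(u_1,\ldots,u_K)$ be its probability of output 1 on independent Bernoulli$(u_i)$ inputs. The partial derivatives of $G$ lie in $(0,1]$.

When every $u_i=u^\circ$, the probabilities of a 1 at levels $0,\ldots,k-1$ are alternately above and below $1/2$, and $G=1/2$. Fix a small interval around $u^\circ$. For sufficiently small $\eta_*$, the first $k$ fusions of $(u,1-\chi(u))$ use the prescribed gates without ties throughout this interval. At the root, $\alpha-\beta$ has opposite signs at its two ends, so it vanishes at some interior point $u^*$.

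By continuity, the same gates are used whenever all $u_i$ are near $u^*$. Therefore $\Gamma$ contains the states
$$\alpha=G(u_1,\ldots,u_K),\qquad 1-\beta=G(\chi(u_1),\ldots,\chi(u_K)).\tag{6}$$
They have $0<\eta\le K\eta_*$.

The difference $\alpha-\beta$ is continuous and strictly increasing in each $u_i$. Hence there is an interval $U$ around $u^*$ such that, for $\mathbf u\in U^{K-1}$ and small $|d|$, a unique $u_K=\psi(\mathbf u,d)$ near $u^*$ gives $\alpha-\beta=d$. The function $\psi$ is continuous. Let $\ell(\mathbf u,d)$ be the resulting total error.

Suppose that $\ell(\cdot,0)$ takes two different values. By continuity and the intermediate value theorem, the ranges of $\ell(\cdot,d)$ contain a common open interval for all small $|d|$. This gives the required neighborhood.

It remains to exclude the case that $\ell(\cdot,0)$ is constant. In that case both expressions in (6) are constant on $u_K=\psi(\mathbf u,0)$.

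Vary $u_1,u_2$ while fixing their product and $u_3,\ldots,u_{K-1}$. Constancy of the first expression fixes $u_K$. Constancy of the second then fixes $\chi(u_1)\chi(u_2)$. Thus
$$\chi(u)\chi(v)=\chi(\sqrt{uv})^2,\qquad u,v\in U.$$
This is Jensen's equation in logarithmic coordinates. Since $\chi$ is continuous and strictly increasing, $\chi(u)=cu^a$ on $U$ for some $c,a>0$.

Now take the first four inputs to be $(u,u,v,v)$. The same argument shows that $(1-\chi(u)^2)(1-\chi(v)^2)$ depends only on $(1-u^2)(1-v^2)$. Hence $1-\chi(u)^2=c'(1-u^2)^{a'}$ for some $c',a'>0$. With $y=u^2$, we obtain
$$c^2y^a+c'(1-y)^{a'}=1$$
on an interval. Differentiating gives $c^2ay^{a-1}=c'a'(1-y)^{a'-1}$, which forces $a=a'=1$. It follows that $c=c'=1$ and $\chi(u)=u$, contradicting Proposition 5. ∎

## Appendix B: The Lower Bound in Theorem 5

Consider the Galton–Watson tree in which each node has zero or two children with equal probability. It has $N$ leaves with probability $\Theta(N^{-3/2})$, and is uniform conditional on this event.

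Let $\Pi$ be a property inherited by a tree from any of its subtrees. Call a tree *minimal* if it has $\Pi$ and no proper subtree does. Let $m$ be the probability of being minimal, and let $X$ count the minimal subtrees, which are disjoint.

Splitting at the root shows that $H=\mathbb E y^X$ satisfies
$$H=\tfrac12+\tfrac12H^2-(1-y)m.$$
Thus $H=1-\omega\sqrt{1-y}$, where $\omega=\Pr(\Pi)=\sqrt{2m}$. Extracting coefficients gives
$$\Pr(X\ge k)=\omega\binom{2k-2}{k-1}4^{1-k}\ge\frac{\omega}{2\sqrt k}.\tag{7}$$

Let $\omega(t)>0$ be the probability that some rules achieve $\alpha,\beta\le e^{-t}$. For an integer $k\le e^{t/2}$, an OR of $k$ ANDs, each of $k$ such messages, has both errors at most $e^{-kt/2}$. Two applications of (7) give
$$\omega(kt/2)\ge\omega(t)/(4k).$$
For large $r$, take $t=2\ln r$ and $k=\lceil2r/t\rceil$. Then $r\omega(r)\ge t\omega(t)/16$. Iterating $r\mapsto2\ln r$ reaches a bounded range in $o(\ln\ln r)$ steps. Consequently, for large $r$,
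$$\omega(r)\ge r^{-1}(\ln r)^{-1/4}.\tag{8}$$

Now set $r=\sqrt N/\ln N$ and $\omega=\omega(r+1)$, and let $\Pi$ be the corresponding property. Choose a finite family of minimal trees with total probability at least $\omega^2/4$. Write $|T|$ for the number of leaves, and put
$$m(z)=\mathbb E\bigl[z^{|T|};\ T\text{ is in the family}\bigr].$$
The analogous generating function for trees with no subtree in this family is
$$1-\sqrt{1-z+2m(z)}.$$
The radicand is a polynomial that is positive on $[0,1+\omega^2/4]$. By Pringsheim's theorem, the series converges at the right endpoint, where its value is less than 1. Hence
$$\Pr(\Pi\text{ fails}\mid |T|=N)\le CN^{3/2}(1+\omega^2/4)^{-N}.$$
By (8), $N\omega^2\ge c(\ln N)^{3/2}$, so this probability tends to zero. When $\Pi$ holds, $L^*(T)\le2e^{-r-1}\le e^{-r}$. ∎
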